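# Recovering the Distribution of Counts from an Average Rounded to the Nearest Non-negative Integer

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts are often released only as an average over $n$ days, rounded to the nearest integer. Earlier work starts from the distribution of the counts and computes that of the rounded average. We ask whether this step can be reversed, even though rounding hides all but every $n$th value of the distribution function of the total. We prove that, for every $n$, it can be reversed within the class of Pólya frequency distributions, which are the finite or infinite sums of independent Bernoulli, geometric and Poisson variables. This gives a consistent estimator over the whole class. Outside the class, the answer depends on the arithmetic of $n$. Distributions on $\{0,1,2\}$ are identifiable exactly when $n\not\equiv3\pmod 4$, and the Jacobi symbol gives an obstruction on larger supports. We also construct distributions that have the same rounded average as a negative binomial distribution (for every $n\ge2$) or a Poisson distribution (for $n=2$), but a different mean.

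## 1 Introduction

An agency that records deaths or admissions every day may publish only a daily average for each reporting period, written as a whole number. Much is known about how such rounding changes a given distribution. Janson (2006) treated continuous variables. Rivera et al. (2021), motivated by mortality figures released after Hurricane Maria, derived the probability generating function (pgf) and moments of a rounded average of counts, and studied inference in Poisson, binomial and negative binomial models. Janson (2025) gave general formulas for rounded lattice variables.

We use the setting of Rivera et al. (2021). Let $n\ge2$, let $X_1,\dots,X_n$ be independent non-negative integer variables with a common pgf $f$, and put
$$Y=X_1+\dots+X_n,\qquad U=n\Big[\frac Yn\Big],$$
where $[x]$ is the nearest integer and ties are rounded up. Many non-overlapping periods reveal the distribution of the proxy $U$. Does that distribution determine $f$?

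Rounding merges $n$ values of $Y$ into one, so the answer might seem to be plainly negative. However, $Y$ is an $n$-fold convolution. If the counts lie in $\{0,\dots,m\}$, then so does $U/n$, and there are exactly as many observable probabilities as unknown ones. Counting parameters therefore does not settle the question. For example, when $n=3$ the two distributions
$$\tfrac1{19}(9,1,9)\qquad\text{and}\qquad\tfrac1{19}(6,7,6)$$
on $\{0,1,2\}$ both give $P(U=0)=P(U=6)=972/19^3$, and hence the same distribution of $U$. We will see that no such pair exists when $n$ is $4$, $5$ or $6$.

We have not found this question in the literature. The closest identifiability results concern finitely many parameters: location and scale from a rounded variable (Rásonyi, 2016), and a Gaussian mean from coarse data (Kalavasis et al., 2026). Ibragimov (1978) and Titov (1982) determine certain convolutions from their distribution function on a half-line, whereas we know it only on an arithmetic progression. Ghosh et al. (2016) showed that dividing a Bernoulli sum by an integer and rounding down gives another Bernoulli sum. Our main result concerns the inverse problem, in a class with infinitely many parameters that contains all Bernoulli sums.

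Section 2 states this result and then examines the Poisson, negative binomial and bounded cases. Section 3 draws consequences for estimation and for the choice of reporting period. Section 4 describes what remains open. All proofs are in the Appendix.

## 2 Identifiability Through the Proxy Random Variable $U$

We identify a distribution with its pgf. Two distinct distributions are **twins** if they give the same distribution of $U$. For a power series $h$, we write $h_k$ for the coefficient of $s^k$, with $h_k=0$ for $k<0$. Throughout,
$$c=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad k_j=nj+c,\qquad\omega=e^{2\pi\mathrm i/n}.$$
Note that $c\le n-2$.

**Lemma 1.** *Let $f\ne g$ be pgfs and let $H=(f^n-g^n)/(1-s)$. Then $f$ and $g$ are twins if and only if $H_{k_j}=0$ for all $j\ge0$, or equivalently*
$$\sum_{l=0}^{n-1}\omega^{-lc}H(\omega^ls)=0,\qquad|s|<1.\tag{1}$$
*The supports of twins have the same minimum and the same supremum.*

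A distribution $f$ is a **Pólya frequency (PF)** distribution if all minors of the matrix $(f_{k-i})_{k,i\ge0}$ are non-negative. By Aissen et al. (1952) and Edrei (1952), this holds exactly when
$$f(s)=s^d\,e^{\gamma(s-1)}\prod_{i\ge1}\frac{1+a_is}{1+a_i}\prod_{i\ge1}\frac{1-y_i}{1-y_is},\tag{2}$$
where $d$ is a non-negative integer, $\gamma\ge0$, $a_i\ge0$, $0\le y_i<1$ and $\sum(a_i+y_i)<\infty$. Such a count is a constant plus independent Poisson, Bernoulli and geometric variables, and the $a_i$ are the Bernoulli odds. The class contains the Poisson and binomial distributions, the negative binomial distributions of integer size, and all their convolutions.

**Theorem 1.** *For every $n\ge2$, two PF distributions that give the same distribution of $U$ are equal.*

No bound on the number of components is assumed, nor any decay beyond the summability in (2). The first part of the proof uses complex analysis to restrict a possible counterexample.

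**Lemma 2.** *Suppose that $f$ and $g$ are PF twins, with Bernoulli odds $(a_i)$ and $(b_i)$. Then they have the same constant $d$ and the same geometric factors, neither has a Poisson factor, and $\sum(a_i^\rho+b_i^\rho)<\infty$ for every $\rho>1/2$.*

The second part deforms one sequence of odds into the other while holding finitely many values of the distribution function of $Y$ fixed. An inequality for Schur functions then bounds the first discrepancy between the two distribution functions by a multiple of an arbitrarily remote tail of $\sum(a_i^{1-\eta}+b_i^{1-\eta})$, where
$$\eta=\frac{\max(c-1,0)}{n-1}.\tag{3}$$
Rounding to the nearest integer gives $\eta<1/2$, so these tails tend to zero by Lemma 2.

The following subsections show what happens when only one of the two distributions, or neither, is PF.

### 2.1 Poisson Case

By Theorem 1, no other PF distribution can imitate the rounded average of Poisson counts. For $n=2$, distributions outside the class can.

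**Result 1.** *Let $n=2$ and let $f$ be Poisson with mean $\lambda>0$. For every $\varepsilon>0$, $f$ has a twin $g$ whose mean is not $\lambda$ and which satisfies $\sup_k|g_k/f_k-1|<\varepsilon$.*

The twins are explicit. Their construction is analogous to zero flipping in phase retrieval (Walther, 1963). Thus even an exact fit of the rounded Poisson model does not identify the mean without a model assumption.

### 2.2 Negative Binomial Case

Every PF distribution is log-concave. The next result shows that Theorem 1 does not extend to log-concave distributions for any $n$.

**Result 2.** *Let $n\ge2$ and $f(s)=\{(1-y)/(1-ys)\}^\nu$, where $0<y<1$ and $\nu$ is a positive integer. Every number sufficiently close to the mean of $f$, other than that mean, is the mean of a twin of $f$. If $\nu\ge2$, these twins can be taken to be log-concave.*

### 2.3 Binomial Case and Other Bounded Counts

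For finite Bernoulli sums, the proof of Theorem 1 also bounds the number of probabilities needed to tell two distributions apart.

**Result 3.** *Consider two distinct distributions, each a sum of $m$ independent Bernoulli variables with success probabilities in $(0,1)$. Suppose that the differences of their ordered success probabilities change sign $r$ times, ignoring zeros. Then the two values of $P(U\le nj)$ agree for at most $r$ indices $j\in\{0,\dots,m-1\}$.*

In particular, any two of these probabilities identify a binomial distribution among sums of $m$ such trials. Yu (2016, Theorem 1) proved a related single-crossing theorem for gamma convolutions.

For arbitrary bounded counts, the arithmetic of $n$ enters.

**Theorem 2.** *Let $n\ge2$.*

*(a) There are twins on $\{0,1,2\}$ if and only if $n\equiv3\pmod4$.*

*(b) If $m$ is odd and the Jacobi symbol $\left(\frac nm\right)$ equals $-1$, there are twins on $\{0,\dots,m\}$.*

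*(c) There are always twins on $\{0,\dots,\max(n,3)\}$.*

By Lemma 1, when $n\not\equiv3\pmod4$ a distribution on $\{0,1,2\}$ is therefore determined among all count distributions.

## 3 Applications

### 3.1 Estimating the Distribution of the Daily Counts

Suppose that we observe $N$ independent copies of $U$. Measure the fit of a PF distribution by the total variation distance between its distribution of $U$ and the empirical one. Let $\hat f_N$ be a PF distribution whose distance is within $1/N$ of the infimum.

**Corollary 1.** *If $f$ is PF, then $\hat f_N\to f$ in total variation almost surely.*

For instance, a daily count may arise from independent individuals with unequal risks. Its distribution can be estimated from rounded averages without knowing the number of individuals and without a Poisson approximation.

### 3.2 Choosing the Reporting Period

Identifiability is not monotone in the length of the period. For events that occur at most twice a day, rounded averages over 6, 8 or 14 days always determine the daily distribution, while weekly averages need not.

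The Hurricane Maria examples of Rivera et al. (2021) involve periods of 11, 19 and 42 days. The first two lengths admit twins on $\{0,1,2\}$. The third does not, but it admits twins on $\{0,\dots,5\}$ because $\left(\frac{42}5\right)=-1$. Within the PF class, all these lengths identify the distribution.

## 4 Discussion

The distribution of a rounded average determines a PF distribution of counts, however coarse the rounding. Log-concavity is not sufficient, and neither is bounded support.

Several questions remain open. We do not know whether the Poisson distribution has twins when $n\ge3$; any such twin must lie outside the PF class. Theorem 2 does not give the smallest support carrying twins for every $n$. For rounding down, the exponents in the two parts of our proof do not match in general. Finally, Corollary 1 gives no rate. When $n$ is large, $U$ concentrates on one or two values, so accurate recovery may require very many periods.

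## Appendix A: Proofs

### A.1 Proof of Lemma 1

We have $U\le nj$ exactly when $Y\le k_j$, and $P(Y\le k)$ is the $k$th coefficient of $f^n/(1-s)$. The sum in (1) equals $n\sum_jH_{k_j}s^{k_j}$. This proves the first assertion.

The variable $U/n$ lies between the smallest and largest of the counts, and equals $x$ when all of them equal $x$. Hence the supports of $U/n$ and $X_1$ have the same minimum and supremum. ∎

### A.2 Proof of Lemma 2

By Lemma 1 the constants $d$ agree. Subtracting $d$ from each count, we may assume $d=0$.

The function $H$ is meromorphic in the plane, with poles only in $(1,\infty)$, and (1) continues to hold. On $(1,\infty)$ the terms of (1) with $l\ge1$ are regular, so $H$ is entire. Thus $f$ and $g$ have the same poles, with the same orders.

Write $f=\Lambda\tilde f$ and $g=\Lambda\tilde g$, where $\Lambda$ is the common product of geometric factors. The function $\phi=\log(\tilde f/\tilde g)$, with $\phi(1)=0$, is analytic off the negative axis and is not identically zero. For $s>0$ put
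$$v_f(s)=\gamma s+\sum_i\frac{a_is}{(1+a_is)^2}.$$
Define $v_g$ in the same way, and let $v=\min(v_f,v_g)$. Each of these functions changes by a factor of at most $e$ when $\log s$ changes by at most $1$.

*Step 1: comparison of $v_f$ and $v_g$.* Fix $s>1$ that is not a pole. On the circle $|w|=s$, each factor $1/(1-y_iw)$ has Laurent coefficients of one sign, and this sign is positive for all but finitely many $i$. So, with a common choice of sign,
$$\pm f(w)^n=\sum_{k\in\mathbb Z}A_kw^k,\qquad\pm g(w)^n=\sum_{k\in\mathbb Z}B_kw^k,\qquad A_k,B_k\ge0.$$
Since $H$ is entire, $A_k-B_k=\pm(H_k-H_{k-1})$. As $H_{k_j}=0$ for all $j\in\mathbb Z$, the two sequences have equal sums on every block $k_{j-1}<k\le k_j$. Within a block, $s^k$ varies by a factor of at most $s^{n-1}$. Hence $|\phi(s)|\le\log s$, and by continuity this holds for all $s\ge1$.

The second derivative of $t\mapsto\phi(e^t)$ is $(v_f-v_g)(e^t)$. Taking a second difference with step $1$ gives $e^{-1}v_f(s)-e\,v_g(s)\le4\log s$ for $s\ge e$. The same holds with $f$ and $g$ exchanged. Therefore
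$$\max(v_f,v_g)(s)\le e^2v(s)+4e\log s,\qquad s\ge e.\tag{4}$$

*Step 2: $\phi$ is small where $v$ is large.* For $s>0$ and $y\ge0$ we have $|1-ys|\le|1-y\omega^ls|$. Dividing (1) by $\Lambda(s)^n/(1-s)$ therefore gives
$$|\tilde f(s)^n-\tilde g(s)^n|\le\sum_{l=1}^{n-1}\big(|\tilde f(\omega^ls)|^n+|\tilde g(\omega^ls)|^n\big).$$
The identity $|1+xe^{\mathrm i\theta}|^2=(1+x)^2-2x(1-\cos\theta)$ implies
$$|\tilde f(se^{\mathrm i\theta})|\le\tilde f(s)e^{-(1-\cos\theta)v_f(s)},$$
and likewise for $\tilde g$. With $\beta=n(1-\cos(2\pi/n))$, we obtain $|\tanh(n\phi(s)/2)|\le ne^{-\beta v(s)}$. Thus
$$|\phi(s)|\le4e^{-\beta v(s)}\qquad\text{whenever }ne^{-\beta v(s)}\le\tfrac12.\tag{5}$$

*Step 3: $\phi$ cannot be too small.* Fix $\rho\in(1/2,1)$. In the sector $|\arg s|\le\pi/(2\rho)$, the derivative $\phi'$ is bounded. Hence $\psi(\zeta)=\phi(\zeta^{1/\rho})/(1+\zeta)^2$ is bounded and analytic in the right half-plane. Choose $\zeta_0>0$ with $\psi(\zeta_0)\ne0$.

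In the half-plane slit along $[T,e^\rho T]$, the harmonic measure of the slit at $\zeta_0$ is at least a positive constant times $1/T$ for large $T$. To see this, rescale to $T=1$ and apply Hopf's boundary lemma at the origin. The two-constants theorem (Ransford, 1995) now gives
$$\max_{[T,e^\rho T]}\log|\psi|\ge-KT,$$
with $K$ independent of $T$.

Take $T=s^\rho$. Some $s'\in[s,es]$ then satisfies $\log|\phi(s')|\ge-Ks^\rho$. By (5), $v(s')=O(s^\rho)$, and so $v(s)=O(s^\rho)$. By (4), both $v_f$ and $v_g$ are $O(s^\rho)$.

It follows that neither distribution has a Poisson factor. Moreover, the number of $a_i$ in $(2^{-k-1},2^{-k}]$ is at most $\frac92v_f(2^k)=O(2^{k\rho})$, and similarly for the $b_i$. Since $\rho\in(1/2,1)$ was arbitrary, the stated sums converge. ∎

### A.3 An Inequality for Toeplitz Minors

Let $C$ be a constant multiple of a PF pgf, with $C_0=1$. For $0\le\kappa_0<\dots<\kappa_r$ put
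$$M(\kappa_0,\dots,\kappa_r)=\det(C_{\kappa_l-i})_{l,i=0}^r.$$
An empty determinant equals $1$.

**Lemma 3.** *Suppose that the product form of $C$ contains the factors $1+x_1s,\dots,1+x_hs$, with all $x_i>0$.*

*(a) If $\kappa_r-r\le h$, then $M(\kappa_0,\dots,\kappa_r)>0$.*

*(b) For $J\ge1$ let $S(u)=M(u,u+n,\dots,u+n(J-1))$. If $u\ge0$ and $h=u+(n-1)J$, then*
$$\Big(\frac{S(u)}{S(u+1)}\Big)^{n-1}\le\frac{C_u}{x_1\cdots x_h}.$$

*Proof.* Suppose first that $\kappa_r-r=h$. Write $C=\tilde CB$ with $B=\prod_{i\le h}(1+x_is)$. By the Cauchy–Binet formula,
$$M(\kappa_0,\dots,\kappa_r)=\sum_{0\le t_0<\dots<t_r\le\kappa_r}\det(\tilde C_{\kappa_l-t_j})\det(B_{t_j-i}),$$
and every term is non-negative. Keep only the terms with $t_r=\kappa_r$. In these, the last column of the first matrix is $(0,\dots,0,1)$ and the last row of the second is $(0,\dots,0,B_h)$. A second use of Cauchy–Binet gives
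$$M(\kappa_0,\dots,\kappa_r)\ge x_1\cdots x_h\,M(\kappa_0,\dots,\kappa_{r-1}).\tag{6}$$
Since $\kappa_l-l$ is non-decreasing, iterating (6) with subsets of the factors proves (a).

For (b), substitute $C_k$ for the $k$th complete symmetric function. By the Jacobi–Trudi formula (Macdonald, 1995), the Schur function $s_\lambda$ with parts $\kappa_l-l$ becomes $M(\kappa_0,\dots,\kappa_r)$. In particular, every Schur function becomes non-negative. Pieri's rule and (6) give
$$C_uS(u+n-1)\ge M(u,u+n,\dots,u+nJ)\ge x_1\cdots x_hS(u).$$

Lam et al. (2007, Theorem 4) proved that $s_{(\lambda+\mu)/2}^2-s_\lambda s_\mu$ is a non-negative combination of Schur functions whenever $\lambda+\mu$ has even parts. So the sequence $S(u),\dots,S(u+n-1)$, which is positive by (a), is log-concave. Hence
$$\Big(\frac{S(u+1)}{S(u)}\Big)^{n-1}\ge\frac{S(u+n-1)}{S(u)}\ge\frac{x_1\cdots x_h}{C_u}.\qquad∎$$

### A.4 Moving the Bernoulli Odds

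Let $a$ and $b$ be non-increasing summable sequences of non-negative numbers. Let $m\le\infty$ be the number of positive terms of $a$, and assume that $b$ has at least as many. Let $\Lambda$ be a product of geometric factors as in (2), possibly empty.

Let $\mathcal Z$ be the set of sequences $z$ with each $z_i$ between $a_i$ and $b_i$, endpoints included. It is compact in $\ell^1$. Put
$$G_z(s)=\Lambda(s)\prod_i\frac{1+z_is}{1+z_i},$$
and let $F_z(k)=P(Y\le k)$ when the counts have pgf $G_z$. This is continuous in $z$.

Write $\epsilon_i=\operatorname{sign}(b_i-a_i)$. An index $i$ is **active** for $z$ if $z_i\ne a_i$, and in that case $z_i>0$. A **chain** is a sequence of active indices $i_0<\dots<i_r$ with alternating signs. Since $a$ and $b$ are non-increasing, consecutive members $i<i'$ of a chain satisfy
$$\min(a_i,b_i)\ge\max(a_{i'},b_{i'}).\tag{7}$$

Set $N_i=m$ for $i\le m$ and $N_i=m+1$ for $i>m$. If $i$ is active, then $z$ has at least $N_i$ positive terms. An integer $\kappa$ is **admissible** for $i$ if $0\le\kappa\le nN_i-2$. It is then admissible for every larger index.

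Because $\epsilon_i\ge0$ for $i>m$, only the last member of a chain can exceed $m$. Hence $N_{i_l}\ge l+1$, and
$$\text{every integer in }[0,k_l]\text{ is admissible for }i_l.\tag{8}$$

**Lemma 4.** *Let $i_0<\dots<i_r$ be a chain for $z$, and let $\kappa_1<\dots<\kappa_r$ be admissible for $i_r$. Put*
$$\xi_l=z_{i_l},\qquad R=\prod_{l=0}^r(1+\xi_ls),\qquad C=\frac{G_z^n}{G_z(0)^nR},$$
$$q(s)=\det\begin{pmatrix}1&s&\cdots&s^r\\C_{\kappa_1}&C_{\kappa_1-1}&\cdots&C_{\kappa_1-r}\\\vdots&\vdots&&\vdots\\C_{\kappa_r}&C_{\kappa_r-1}&\cdots&C_{\kappa_r-r}\end{pmatrix}.$$
*For small $\delta>0$, the coordinates in the chain can be moved strictly toward those of $a$ to give $z(\delta)\in\mathcal Z$, with $z(\delta)\to z$ as $\delta\to0$, such that:*

*(i) $F_{z(\delta)}(\kappa_l)=F_z(\kappa_l)$ for $1\le l\le r$;*

*(ii) $F_{z(\delta)}(k)=F_z(k)+\epsilon_{i_0}\delta\,nG_z(0)^n(qC)_k+O(\delta^2)$ for each fixed $k$;*

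*(iii) $|z_{i_r}(\delta)-\xi_r|\,\xi_0\cdots\xi_{r-1}\ge\delta|q_r|>0$.*

*Proof.* The series $C$ is a multiple of a PF pgf, and its numerator has at least $nN_{i_r}-r-1$ linear factors. Hence $(-1)^iq_i\ge0$, and $|q_r|=M(\kappa_1,\dots,\kappa_r)>0$ by Lemma 3(a). Also $(qC)_{\kappa_l}=0$, because it is a determinant with a repeated row.

Replace the factor $R$ in $G_z$ by $R+(1-s)h$, where $h$ is a real polynomial of degree at most $r$. This preserves the value at $s=1$. It changes the $k$th coefficient of $G_z^n/(1-s)$ by
$$nG_z(0)^n(hC)_k+O(\|h\|^2).$$
The linear map $h\mapsto((hC)_{\kappa_l})_{l=1}^r$ has rank $r$, and its kernel is spanned by $q$. Put $\sigma=\epsilon_{i_0}$. The implicit function theorem gives a curve $h=\sigma\delta q+O(\delta^2)$ along which the coefficients at $\kappa_1,\dots,\kappa_r$ do not change.

Let $R_\delta$ be the perturbed factor and $W_\delta(x)=x^{r+1}R_\delta(-1/x)$. Then
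$$\sigma W_\delta(x)=\sigma\prod_{l=0}^r(x-\xi_l)+\delta w(x)+O(\delta^2),\qquad w(x)=(1+x)\sum_{i=0}^r|q_i|x^{r-i},\tag{9}$$
and $w(x)>|q_r|$ for $x>0$.

Let $I_l$ be the open interval between $\xi_l$ and $a_{i_l}$. By (7), these intervals are disjoint and lie in decreasing order. The number of $\xi$'s above a point of $I_l$ is $l+1$ if $\epsilon_{i_l}=1$, and $l$ otherwise. Thus $\sigma W_0<0$ on every $I_l$, while $\sigma W_\delta(\xi_l)>0$ for small $\delta>0$.

Consequently $W_\delta$ has a root $z_{i_l}(\delta)$ in each $I_l$, and this root tends to $\xi_l$. These are all its roots, so the perturbed function is $G_{z(\delta)}$. This proves (i) and (ii).

Finally, evaluate (9) at $x=z_{i_r}(\delta)$. For small $\delta$ this gives $\prod_l|x-\xi_l|\ge\delta|q_r|$. Since $0<x<2\xi_r\le2\xi_l$, we have $|x-\xi_l|\le\xi_l$ for $l<r$. This proves (iii). ∎

List the active indices of $z$ in increasing order and divide them into maximal **runs** of constant sign. The next proof uses a minimal point, as in Gale and Nikaido (1965).

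**Lemma 5.** *Suppose that $z\ne a$ has finitely many runs $B_0,\dots,B_r$, with signs $\sigma_0,\dots,\sigma_r$. Let $\kappa_0<\dots<\kappa_r$, with $\kappa_l$ admissible for $\min B_l$. Then*
$$\Psi_l(z):=\sigma_l\{F_z(\kappa_l)-F_a(\kappa_l)\}<0\qquad\text{for some }l.$$

*Proof.* We use induction on $r$. Suppose that all $\Psi_l(z)\ge0$. Choose one index from each run and apply Lemma 4. By Lemma 3(a), $(qC)_{\kappa_0}=M(\kappa_0,\dots,\kappa_r)>0$. So a small move increases $\Psi_0$ strictly and fixes the other $\Psi_l$. Call the new point $z'$.

Among the points $z''$ that lie coordinatewise between $a$ and $z'$ and satisfy $\Psi_l(z'')\ge\Psi_l(z')$ for all $l$, choose one that minimizes $\|z''-a\|_1$. Since $\Psi_0(z'')>0$, we have $z''\ne a$. If every $B_l$ still contained an active index, another such move would contradict minimality. This settles the case $r=0$.

For $r\ge1$, it shows that $z''$ has fewer runs than $z$. Assign to each new run the $\kappa_l$ of the old run that contains its smallest index. These integers are increasing and admissible, and the signs match. This contradicts the induction hypothesis. ∎

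### A.5 Proof of Theorem 1

Suppose that PF twins exist. By Lemma 2, after a shift and a possible exchange of names they are $G_a$ and $G_b$ as in Section A.4. Moreover $\sum(a_i^{1-\eta}+b_i^{1-\eta})<\infty$, with $\eta<1/2$ given by (3).

Let $p$ be the smallest integer with $F_a(p)\ne F_b(p)$. It is not one of the $k_j$. Let $k_{j_0}$ be the first $k_j$ above $p$, and put $u=k_{j_0}-p-1$. Then $0\le u\le n-2$, and $u=c-1$ if $p=0$.

Choose $J\ge1$ so large that $a_i,b_i\le1$ for $i>J$. Put $r=p+J$, and let $\kappa_1<\dots<\kappa_r$ be the list
$$0,1,\dots,p-1,\quad k_{j_0},\dots,k_{j_0+J-1}.$$
The functions $F_a$ and $F_b$ agree on this list. The list contains every $k_j$ in $[0,\kappa_r]$, so $\kappa_l\le k_{l-1}$ for all $l$.

The function
$$\Phi(z)=\sum_{i>J}|z_i^{1-\eta}-a_i^{1-\eta}|$$
is continuous on $\mathcal Z$ by dominated convergence. Let $\mathcal K$ be the set of $z\in\mathcal Z$ such that
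$$F_z(\kappa_l)=F_a(\kappa_l)\quad(1\le l\le r),\qquad|F_z(p)-F_b(p)|+4n\Phi(z)\le4n\Phi(b).$$
It is compact and contains $b$. Let $z\in\mathcal K$ minimize $\|z-a\|_1$.

*The point $z$ has at most $r$ runs.* Otherwise it has a chain $i_0<\dots<i_r$, and Lemma 4 applies by (8). Since $(qC)_k=0$ for $k<p$, we have $q_0=\dots=q_{p-1}=0$ and $(qC)_p=q_p$.

In the determinant defining $q$, the rows belonging to $0,\dots,p-1$ form a unit triangular block followed by zeros. Removing this block shows that
$$|q_p|=S(u),\qquad|q_r|=S(u+1),$$
in the notation of Lemma 3.

The series $C$ contains the factor $R^{n-1}$. Apply Lemma 3, taking each of $\xi_0,\dots,\xi_{J-1}$ exactly $n-1$ times and $\xi_J$ exactly $u$ times. Since $C_u\le(RC)_u\le G_z(0)^{-n}$ and $G_z(0)\le1$, we obtain
$$0<G_z(0)^n|q_p|\le\frac{|q_r|}{\xi_0\cdots\xi_{J-1}\,\xi_J^{u/(n-1)}}.$$

Write $\Delta=|z_{i_r}(\delta)-\xi_r|$. For small $\delta$, parts (ii) and (iii) of Lemma 4 give
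$$|F_{z(\delta)}(p)-F_z(p)|\le2n\Delta\,\xi_J^{-u/(n-1)}\prod_{l=J}^{r-1}\xi_l\le2n\Delta\,\xi_r^{-\eta}.\tag{10}$$
To check the last inequality, note that $\xi_l\le1$ for $l\ge J$, because $i_l>J$. If $p=0$, then $r=J$, the product is empty and $u/(n-1)=\eta$. If $p\ge1$, the product contains $\xi_J$, so the factor multiplying $2n\Delta$ is at most $1$.

On the other hand, $i_r>J$ and $1-\eta>1/2$. So for small $\delta$,
$$\Phi(z)-\Phi(z(\delta))\ge|z_{i_r}(\delta)^{1-\eta}-\xi_r^{1-\eta}|\ge\tfrac12\Delta\,\xi_r^{-\eta}.\tag{11}$$
By (10), (11) and Lemma 4(i), $z(\delta)\in\mathcal K$. It is closer to $a$ than $z$ is, a contradiction.

*Conclusion.* If $z\ne a$, it has runs $B_0,\dots,B_{r'}$ with $r'<r$. By (8), $\kappa_{l+1}$ is admissible for $\min B_l$. Lemma 5 then contradicts the equalities defining $\mathcal K$. Hence $z=a$, and the inequality defining $\mathcal K$ becomes
$$|F_a(p)-F_b(p)|\le4n\sum_{i>J}|b_i^{1-\eta}-a_i^{1-\eta}|.$$
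The left side is positive and does not depend on $J$. The right side tends to zero as $J\to\infty$. This contradiction proves the theorem. ∎

### A.6 Proof of Result 1

For $n=2$, condition (1) reads
$$(1+s)g(s)^2+(1-s)g(-s)^2=(1+s)f(s)^2+(1-s)f(-s)^2.\tag{12}$$
For a large integer $L$, define $0<t_1<t_2$ by
$$2\lambda t_1+\arctan t_1=2\pi L-\frac\pi2,\qquad2\lambda t_2+\arctan t_2=2\pi L+\frac\pi2.$$
Put $\alpha_j=\arctan t_j$, $\mu_j=\sin\alpha_j$ and $\delta=\mu_2-\mu_1$. Let
$$P=\mu_1\mu_2(1-s^2)+s^2,\qquad Q=P^2+\delta^2s^2(1-s^2)=\mu_1^2\mu_2^2\Big(1+\frac{s^2}{t_1^2}\Big)\Big(1+\frac{s^2}{t_2^2}\Big),$$
and define
$$g(s)=f(s)+\frac{2\delta s(1-s)}{Q}\big\{Pf(-s)-\delta s(1+s)f(s)\big\}.\tag{13}$$

*The identity.* We have $Qg(s)=Af(s)+s(1-s)Bf(-s)$, where $A=P^2-\delta^2s^2(1-s^2)$ and $B=2\delta P$. The polynomials $A$, $B$ and $Q$ are even and satisfy $A^2+s^2(1-s^2)B^2=Q^2$. On substitution into the left side of (12), the cross terms cancel, and (12) follows.

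*The function $g$ is entire.* At $s=\mathrm it_j$,
$$P=(-1)^{j+1}\delta\mu_j\sec^2\alpha_j,\qquad s(1+s)=\mathrm ie^{\mathrm i\alpha_j}\mu_j\sec^2\alpha_j,\qquad\frac{f(s)}{f(-s)}=e^{2\mathrm i\lambda t_j}.$$
By the choice of $t_j$, the braces in (13) vanish there. By conjugation they also vanish at $-\mathrm it_j$. This cancels the four simple zeros of $Q$.

*The coefficients.* Write $t=t_1$, which tends to infinity with $L$. The constants below depend only on $\lambda$. Since $t_2-t_1\le\pi/(2\lambda)$, we have $\delta=O(t^{-3})$. Put $V=1+|s|^2/t^2$. Outside the two discs $|s\mp\mathrm it|<t/4$,
$$|Q|\ge V^2/K,\qquad|P|\le V,\qquad\delta|s|(1+|s|)\le KV/t.$$
Hence $g-f=O(t^{-1}e^{\lambda|\operatorname{Re}s|})$ there. Inside the discs, the maximum principle gives $g-f=O(t^{-1}e^{\lambda t/4})$, and $t/4\le|s|/3$. So in the whole plane
$$g(s)-f(s)=O\big(t^{-1}\exp\{\lambda\max(|\operatorname{Re}s|,|s|/3)\}\big).$$
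Cauchy's formula on $|s|=k/\lambda$ and Stirling's formula now give, uniformly in $k\ge1$,
$$g_k-f_k=O\big(t^{-1}(\lambda/k)^ke^kk^{-1/2}\big)=O(f_k/t).$$
The coefficients are real, $g_0=f_0$ and $g(1)=1$. Thus, for large $L$, $g$ is a pgf with the required ratio bound. Finally, $g'(1)-\lambda=-2\delta(e^{-2\lambda}-2\delta)$, which is non-zero for large $L$. ∎

### A.7 Proof of Result 2

For small real $\varepsilon\ne0$, put
$$g(s)=f(s)\big\{1+\varepsilon(1-s)s^{c+1}(1-ys)^{n\nu}\big\}^{1/n}.$$
The difference $g-f$ is analytic and $O(|\varepsilon|)$ on $|s|\le2/y$. Since $f_k\ge(1-y)^\nu y^k$, Cauchy's estimate gives $g_k/f_k=1+O(|\varepsilon|2^{-k})$. Also $g(1)=1$, so $g$ is a pgf. Moreover,
$$g^n-f^n=\varepsilon(1-y)^{n\nu}(1-s)s^{c+1}.$$
By Lemma 1, $g$ is a twin of $f$. Its mean is $f'(1)-\varepsilon(1-y)^{n\nu}/n$.

For $k\ge1$,
$$\frac{f_k^2}{f_{k-1}f_{k+1}}=1+\frac{\nu-1}{k(k+\nu)}.$$
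When $\nu\ge2$ and $\varepsilon$ is small, this margin dominates the perturbation for every $k$. So $g$ is log-concave. ∎

### A.8 Proof of Result 3

In Section A.4 take $\Lambda=1$, and let $a$ and $b$ be the two ordered sequences of odds. The point $z=b$ has $r+1$ runs. Every $k_j$ with $0\le j<m$ is admissible for every index. By Lemma 5, $F_a$ and $F_b$ cannot agree at $r+1$ of these integers. ∎

### A.9 Proof of Theorem 2

Parametrize distributions on $\{0,\dots,m\}$ by the probabilities $P(X_1\le i)$, $0\le i<m$, and let $T_j=P(Y\le k_j)$. The derivative of $f$ in the $i$th coordinate is $(1-s)s^i$. Hence the Jacobian of $(T_0,\dots,T_{m-1})$ is $n^mD(f)$, where
$$D(f)=\det(A_{k_j-i})_{j,i=0}^{m-1},\qquad A=f^{n-1}.$$
The sign of $D$ is unchanged by positive rescaling of $f$ or of $s$, so we ignore normalization.

By Lemma 3(a), $D((1+s)^m)>0$. An injective continuous map from a connected open subset of $\mathbb R^m$ into $\mathbb R^m$ has constant orientation. So twins exist as soon as $D(f)<0$ for some $f$ with non-negative coefficients. Boundary points may be used, by continuity.

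*Part (a).* Here $D=A_cA_{n+c-1}-A_{c-1}A_{n+c}$. If $n\equiv3\pmod4$, then $c$ is odd and $n+c$ is even. For $f=1+s^2$ we get $A_c=0$ and $D<0$.

Now let $n\not\equiv3\pmod4$. We first show that $D>0$ when all three probabilities are positive. Rescale to $f=1+\tau s+s^2$ with $\tau>0$, and put $N=n-1$. Then $A_k=A_{2N-k}$.

If $n$ is even, this symmetry gives $D=A_c(A_{c+1}-A_{c-1})$. From $fA'=Nf'A$ we obtain
$$(c+1)A_{c+1}=\tau(N-c)A_c+(2N-c+1)A_{c-1}.$$
Since $c<N$, it follows that $A_{c+1}>A_{c-1}$.

If $n\equiv1\pmod4$, then $N=2c$, the integer $c$ is even, and $D=A_c^2-A_{c-1}^2$. Write $A_k=\sum_it(k,i)$, summed over $0\le i\le k$ with $i\equiv k\pmod2$, where
$$t(k,i)=\frac{N!\,\tau^i}{i!\,l!\,(N-i-l)!},\qquad l=\frac{k-i}2.$$
For odd $i\le c-1$ and $l=(c-1-i)/2$,
$$\frac{t(c,i-1)\,t(c,i+1)}{t(c-1,i)^2}=\frac i{i+1}\cdot\frac{3l+2+i}{l+1}\ge\frac32.$$
So $t(c-1,i)<\frac12\{t(c,i-1)+t(c,i+1)\}$. Summing over $i$ gives $A_{c-1}<A_c$, and again $D>0$.

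Suppose that twins on $\{0,1,2\}$ exist. Distributions on two consecutive integers are PF, so by Lemma 1 and Theorem 1 both twins give positive mass to $0$ and $2$. Their coordinates $(x,y)$ and $(x',y')$ lie in the region $0<x\le y<1$. There $T_0$ and $T_1$ are non-decreasing in each coordinate. Also $T_0$ is strictly increasing in $x$, and $T_1$ is strictly increasing in $y$. So the two points cannot be coordinatewise ordered, and we may assume $x<x'\le y'<y$.

For each $v\in[y',y]$ there is a unique $\chi(v)\in[x,x']$ with $T_0(\chi(v),v)=T_0(x,y)$. This continuous curve joins the two points, and for $y'<v<y$,
$$\frac{d}{dv}T_1(\chi(v),v)=\frac{nD}{A_c}>0.$$
So the two values of $T_1$ differ, a contradiction.

*Part (b).* For $f=1+s^m$, the entry $A_{k_j-i}$ is positive when $i\equiv nj+c\pmod m$ and zero otherwise. Hence $D$ has the sign of the permutation $j\mapsto nj+c$ of $\mathbb Z/m\mathbb Z$. Translations are even permutations because $m$ is odd. By Zolotarev's lemma, in the form of Frobenius (1914), multiplication by $n$ has sign $\left(\frac nm\right)$. Thus $D<0$.

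*Part (c).* The case $n=2$ follows from (b) with $m=3$, and the case $n=3$ follows from (a). For $n\ge4$, take $m=n$ and
$$f=1+s^n+\varepsilon x(s),\qquad x(s)=\sum_{i=1}^{n-1}x_is^i,\qquad x_i>0,\quad\varepsilon>0.$$
Write $(\Pi h)(z)=\sum_jh_{k_j}z^j$. Then $D$ is the determinant, on polynomials of degree below $n$, of the map
$$h\longmapsto\Pi(hf^{n-1})=\sum_{l=0}^{n-1}\binom{n-1}l\varepsilon^l(1+z)^{n-1-l}\,\Pi(hx^l).$$
In powers of $1+z$, the coefficient of $(1+z)^{n-1-l}$ is
$$\binom{n-1}l\frac{\varepsilon^l}n\sum_{\zeta^n=-1}\zeta^{-c}h(\zeta)x(\zeta)^l+O(\varepsilon^{l+1}).$$
Order the roots of $\zeta^n=-1$ as $\zeta_1,\dots,\zeta_n$. By the Vandermonde formula,
$$\lim_{\varepsilon\to0}\varepsilon^{-n(n-1)/2}D=K\prod_{j<j'}\{x(\zeta_j)-x(\zeta_{j'})\},$$
where $K\ne0$ does not depend on $x$.

The factors are linear forms in $x_1,\dots,x_{n-1}$. No two are proportional, because the ratios of the first three coefficients determine $\zeta_j+\zeta_{j'}$ and $\zeta_j\zeta_{j'}$. The pair $e^{\pm3\pi\mathrm i/n}$ contributes a multiple of $\sum_ix_i\sin(3\pi i/n)$. The coefficient of this form is positive at $i=1$ and negative at $i=\lfloor n/2\rfloor$, so its zero hyperplane meets the open positive orthant. The limit changes sign across a generic point of this hyperplane. Hence $D$ takes negative values. ∎

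### A.10 Proof of Corollary 1

Almost surely, the empirical distribution of $U$ converges in total variation to the true one. Since $f$ is a competitor in the minimization, so does the distribution of $U$ under $\hat f_N$. The bound $X_1\le U+n/2$ then shows that $(\hat f_N)$ is tight.

Every limit point is PF, because non-negativity of minors passes to the limit. It gives the same distribution of $U$ as $f$, so it equals $f$ by Theorem 1. On the integers, weak convergence implies convergence in total variation. ∎
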